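# Estimating a sorted distribution in Hellinger distance and relative entropy at every confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Jiao and Weissman (2018) found the expected $\ell_1$ risk of estimating a distribution on $S$ symbols up to permutation from $n$ samples, apart from a factor $n^{o(1)}$ in one term. We determine the risk under stronger losses, without that factor, and at every confidence level $1-e^{-t}\ge 9/10$. Let $L=\ln\big(e+S/(t+\sqrt{n/S})\big)$. The minimax squared Hellinger error has order $1\wedge(\frac{S}{nL}+\frac tn)$, and one linear program attains it without knowing $S$ or $t$. In relative entropy, the confidence term acquires exactly a factor $\ln\ln S$. In $\ell_1$ we also find the leading constant, which shows that no estimator has sub-Gaussian deviations around the minimax rate.

## 1 Introduction and Main Results

Let $X_1,\dots,X_n$ be independent draws from an unknown $P$ in the simplex $\mathcal M_S$ of distributions on $S\ge2$ symbols. The target is $P^\downarrow$, the list of its probabilities in nonincreasing order, padded with zeros. The main theorem of Han, Jiao and Weissman (2018) states that for $n\gtrsim S/\ln S$,
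$$
\inf_{\hat P}\sup_{P\in\mathcal M_S}\mathbb E\|\hat P-P^\downarrow\|_1\asymp\sqrt{\frac S{n\ln n}}+\tilde\Theta\Big(\sqrt{\frac Sn}\wedge n^{-1/3}\Big),\tag{1}
$$
where $\tilde\Theta$ hides a factor $n^{o(1)}$. There are two reasons to ask for more.

1. The $\ell_1$ loss is insensitive to small probabilities. The squared Hellinger distance $\mathsf H^2(P,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ and the relative entropy are stronger: $\frac14\|P-Q\|_1^2\le\mathsf H^2(P,Q)\le\mathsf{KL}(P\|Q)$. Passing from (1) to $\mathsf H^2$ loses a square root, and (1) gives no bound on $\mathsf{KL}$.
2. An expected risk does not determine the cost of high confidence.

For a loss $d$, consider the minimax quantile (see Ma, Verchand and Samworth, 2024)
$$
R_d=R_d(n,S,\delta)=\inf\Big\{r:\ \text{some }\hat P\text{ has }\sup_{P\in\mathcal M_S}\mathbb P\big(d(P^\downarrow,\hat P)>r\big)\le\delta\Big\}.
$$
We write $R_1,R_{\mathsf H},R_{\mathsf{KL}}$ for the three losses. Estimators may be randomized. They output a probability vector for $\mathsf H$ and $\mathsf{KL}$, and any nonnegative summable vector for $\ell_1$.

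Earlier work follows two lines. The first fits the observed counts by linear programming, as in Valiant and Valiant (2011) and the local moment matching estimator behind (1). The second maximizes a likelihood: the profile likelihood (Acharya et al., 2017; Hao and Orlitsky, 2019), or a Poisson mixture likelihood (Ma and Yang, 2025). The closest deviation bound is due to Han and Shiragur (2021). For small $\beta>0$ and $\varepsilon$ polynomially larger than $n^{-1/3}$, they obtain constants $A,c>0$ with
$$
\mathbb P\Big(\|\hat P-P^\downarrow\|_1\ge A\sqrt{S/(n\ln n)}+\varepsilon\Big)\le\exp(-cn^{1-\beta}\varepsilon^2).\tag{2}
$$
These large-alphabet guarantees concern $\ell_1$ or other first-order transport costs. For the *labeled* distribution, Mourtada (2026) showed that the minimax quantile in relative entropy has order $(S+\ln S\ln(1/\delta))/n$; see also van der Hoeven et al. (2026).

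**Question 1.** Does the logarithmic gain in (1) persist in Hellinger distance and relative entropy? How much of it remains at confidence $1-\delta$?

Throughout, $0<\delta\le1/10$ and
$$
t=\ln\frac1\delta,\qquad \tau=t+\sqrt{\frac nS},\qquad L=\ln\Big(e+\frac S\tau\Big).
$$
The gain is $L$. Informally, on the scale $\sqrt{np}$, a perturbation of frequency $2\sigma$ reveals about $Se^{-\sigma^2}$ nats of information. It can be hidden if this is below $t$, or below the number $\sqrt{n/S}$ of separate locations that must be examined. Hence the usable frequencies satisfy $\sigma^2\lesssim L$.

**Theorem 1.** For all $n\ge1$, $S\ge2$ and $\delta\le1/10$, with absolute constants,
$$
R_{\mathsf H}^2\asymp R_1^2\asymp1\wedge\Big(\frac S{nL}+\frac tn\Big).
$$
One estimator attains the upper bounds for all $S$ and $\delta$ simultaneously. It is computed from a linear program of size polynomial in $n$.

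**Theorem 2.** If $S\le nL$ and $t\le n$, then, with absolute constants,
$$
R_{\mathsf{KL}}\asymp\frac S{nL}+\frac{t\ln\ln(16S)}n .
$$

Thus discarding the labels improves both terms of Mourtada's rate. The first is divided by $L$, and in the second $\ln S$ becomes $\ln\ln S$. For $\ell_1$ we can identify the constant.

**Theorem 3.** Along any sequence of triples $(n,S,\delta)$ with $L\to\infty$ and $S/(nL)\to0$,
$$
R_1=\Big(\frac\pi2+o(1)\Big)\sqrt{\frac S{nL}} .
$$

The estimators in Theorems 2 and 3 use $S$ and $\delta$. We do not determine the leading constants for $\mathsf H$ or $\mathsf{KL}$.

The first corollary strengthens (1) directly, both in the loss and by removing the factor $n^{o(1)}$.

**Corollary 1.** Let $\Gamma=S/(n\ln(e+S^3/n))$. The minimax expected risk has order $1\wedge\sqrt\Gamma$ in $\ell_1$ and $1\wedge\Gamma$ in $\mathsf H^2$. In $\mathsf{KL}$ it has order $\Gamma$, provided $S\le nL$ at $\delta=1/10$.

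**Corollary 2.** For $\varepsilon$ below an absolute constant, the sample size needed for error $\varepsilon$ in $\ell_1$ or in $\mathsf H$, with probability $1-\delta$, has order
$$
\frac{S}{\varepsilon^2\ln\big(e+\frac S{t+1/\varepsilon}\big)}+\frac t{\varepsilon^2}.
$$

**Corollary 3.** Let $S=\lfloor n^\alpha\rfloor$ with $1/3<\alpha\le1$, and fix $A>\pi/\sqrt{6\alpha-2}$. Then
$$
\inf_{\hat P}\sup_{P\in\mathcal M_S}\mathbb P\Big(\|\hat P-P^\downarrow\|_1>A\sqrt{S/(n\ln n)}\Big)=\exp\Big(-n^{\alpha-\pi^2/(4A^2)+o(1)}\Big).
$$

Taking $\varepsilon$ in (2) to be a small multiple of $\sqrt{S/(n\ln n)}$ shows that (2) requires $\beta\ge\pi^2/(4A^2)$ for such $A$. The polynomial loss in the exponent of (2) is therefore unavoidable for every estimator.

Section 2 constructs the estimator of Theorem 1, and Section 3 adapts it to relative entropy. Appendix A proves the upper bounds and Appendix B the lower bounds. Appendices C and D contain the auxiliary facts and the remaining proofs.

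*Notation:* $c,C$ are positive absolute constants that may change between occurrences, and $C_\eta$ may depend on $\eta$. We write $\operatorname{sinc}z=\sin z/z$ and $\psi(x,y)=x\ln(x/y)-x+y$. We often use the dichotomy
$$
\tau\le S\ \Rightarrow\ t\le\tau\le4Se^{-L},\qquad\qquad \tau>S\ \Rightarrow\ L\le2.\tag{3}
$$

## 2 Estimator Construction

### 2.1 Wasserstein Distance on the Square-Root Scale

Extend the sample to an infinite sequence. For a parameter $m\le n$, draw $N\sim\mathsf{Poi}(m)$ and let $N_i$ count symbol $i$ among the first $N$ observations. These counts are independent $\mathsf{Poi}(mp_i)$ variables, and they are available when $N\le n$. For the analysis, label the symbols so that $P=P^\downarrow$, and put
$$
\theta_i=\sqrt{mp_i},\qquad\xi_i=\sqrt{N_i},\qquad\mu=\sum_{i\le S}\delta_{\theta_i},\qquad\hat\mu=\sum_{i\le S}\delta_{\xi_i}.
$$
Let $\Pi$ be the Markov kernel sending $x\ge0$ to the law of $\sqrt{\mathsf{Poi}(x^2)}$. Then $\mathbb E\hat\mu=\Pi\mu$.

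For finite measures on $[0,\infty)$, define
$$
T_\nu(x)=\nu((x,\infty)),\qquad q_\nu(y)=\inf\{x\ge0:T_\nu(x)\le y\},\qquad W_r(\nu,\nu')=\|q_\nu-q_{\nu'}\|_{L^r(0,\infty)}.
$$
Mass at zero does not affect these quantities, so the number of unseen symbols is not needed. Also $q_\mu=\theta_i$ on $(i-1,i)$. Thus $W_2/\sqrt m$ is the sorted Hellinger distance.

### 2.2 Unbiased Estimation and Inversion

Entire functions of exponential type take the place of the local polynomials of Han, Jiao and Weissman.

**Lemma 1.** Let $\sigma\ge1$. Let $F$ be an even entire function of exponential type at most $2\sigma$, real and $A$-Lipschitz on $\mathbb R$. Define $g_F$ by $e^{z^2}F(z)=\sum_kg_F(k)z^{2k}/k!$. Then $\mathbb Eg_F(\mathsf{Poi}(x^2))=F(x)$, $g_F(0)=F(0)$, and
$$
|g_F(k)-g_F(k')|\le CA\sigma e^{\sigma^2/2}|\sqrt k-\sqrt{k'}|.
$$

This yields an inversion inequality for $\Pi$.

**Lemma 2.** Let $\mu,\nu$ be any finite, compactly supported measures on $[0,\infty)$, where $\mu$ has mass at most $S$. Put $v=q_{\Pi\mu}-q_{\Pi\nu}$ and $u=q_\mu-q_\nu-v$. If $D>0$ and $\|v\|_2^2\le D$, then
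$$
\|u\|_r^r\le\frac{C(S+D)}{\big(\ln(e+S/D)\big)^{r/2}},\qquad r=2,3.
$$

Band-limited smoothing is a standard route to deconvolution bounds (Nguyen, 2013; Dedecker and Michel, 2013). What matters here is that the bound depends on neither the supports nor the mass of $\nu$. We achieve this with a positive smoothing kernel that fixes the origin.

### 2.3 Final Estimator

1. Take $m=n/2$. If $N>n$, output $(1,0,\dots)$. Otherwise form $\hat\mu$ from the nonzero counts, and add mass at zero to make its total mass $n^2$.
2. Let $\Pi_n$ be the kernel $\Pi$ with the Poisson count capped at $9n$. Among measures $\nu$ of mass $n^2$ on $\{\sqrt j/n:j=0,\dots,n^3\}$, find a minimizer $\hat\nu$ of $W_2(\Pi_n\nu,\hat\mu)$.
3. Set $\hat\theta_i=\int_{i-1}^iq_{\hat\nu}$ and output $\hat p_i=\hat\theta_i^2/\|\hat\theta\|_2^2$. If $\hat\theta=0$, output $(1,0,\dots)$.

Step 2 is a linear program in $\nu$ and a coupling of $\Pi_n\nu$ with $\hat\mu$. It is a Poisson version of the minimum Wasserstein deconvolution of Rigollet and Weed (2019). Jana, Polyanskiy and Wu (2020) also fit profiles by minimum distance. No frequency cutoff enters the program, which is why it adapts to $\delta$.

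**Theorem 4.** Let $S\le n^2$, and compute $\hat\theta$ from the Poisson counts whether or not $N\le n$. There is a decomposition $\theta-\hat\theta=u+v$ such that for every $\delta\le1/10$, with probability at least $1-\delta/2$,
$$
\|u\|_r^r\le C(S+t)L^{-r/2}\quad(r=2,3),\qquad\|v\|_2^2\le C(Se^{-L/4}+t).
$$

## 3 Application to Estimation in Relative Entropy

Relative entropy penalizes underestimation, so some mass must be held in reserve. Spreading the reserve uniformly costs a factor $\ln S$. For a sorted target we can do better: large underestimates can occur only shortly after the estimate drops below a dyadic level.

Let $B=\sqrt L$, $G=1+\log_2S$ and $\mathcal E=C_1(S/L+t)$, where $C_1\ge1$ is a large absolute constant. For $i\le S$, define
$$
\tilde\theta_i=\max\{\hat\theta_i,\ \xi_i^\downarrow-B\},\qquad s_j=\#\{i\le S:\tilde\theta_i^2>2^{-j}\mathcal E\},
$$
$$
w_i=\frac{\mathcal E}S+\frac{\mathcal E}{G^2}\sum_{\substack{j\ge0:\ 2^j<S\\ s_j<i}}\frac1{i-s_j},\qquad\kappa_i=\tilde\theta_i^2+w_i .
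$$
The estimator is $\hat Q=\kappa/\|\kappa\|_1$. If $N>n$ or $t>n/24$, we instead take $\hat q_i\propto1/i$ for $i\le S$. Harmonic weights and their $\ln\ln S$ redundancy are familiar from the coding of monotone sources (Rissanen, 1978).

**Lemma 3.** Always $\sum_iw_i\le2\mathcal E$. If $\|\tilde\theta-\theta\|_2^2\le\mathcal E$, then $\theta_i^2\le8G^2\kappa_i$ for every $i\le S$.

Lemma 3 bounds every logarithmic ratio by $C\ln\ln(16S)$. The cubic bound in Theorem 4 will show that this factor multiplies only the confidence term.

## References

- J. Acharya, H. Das, A. Orlitsky and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS*, 2019.
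- J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103, 2013.
- Y. Han, J. Jiao and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.
- Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
- Y. Hao and A. Orlitsky. The broad optimality of profile maximum likelihood. *NeurIPS*, 2019.
- D. van der Hoeven, J. Olkhovskaya and T. van Erven. Nearly minimax discrete distribution estimation in Kullback–Leibler divergence with high probability. *ALT*, 2026.
- S. Jana, Y. Polyanskiy and Y. Wu. Extrapolating the profile of a finite population. *COLT*, 2020.
- A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. *ICML*, 2014.
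- T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
- Y. Ma and P. Yang. Nonparametric inference on unlabeled histograms. arXiv:2511.05077, 2025.
- J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. *Math. Stat. Learn.* 9, 2026.
- X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41, 2013.
- P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 2019.
- J. Rissanen. Minimax codes for finite alphabets. *IEEE Trans. Inform. Theory* 24, 1978.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. AMS* 12, 1985.
- G. Valiant and P. Valiant. Estimating the unseen. *STOC*, 2011.
- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
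- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.

## Appendix A. Estimator Analysis

### A.1 Controlling the Noise

Put $B=\sqrt L$ and $z_i=(|\xi_i^\downarrow-\theta_i|-B)_+$.

**Lemma 4.** For any $m\le n$, each of the following holds with probability at least $1-\delta/4$.

(a) $W_1(\hat\mu,\Pi\mu)\le C\sqrt{S\tau}$.

(b) $\sum_i\Phi(z_i)\le C(Se^{-L/2}+\ell t)$. Here $\ell\ge1$ and $\Phi$ are fixed, and $\Phi$ is convex and increasing on $[0,\infty)$ with $0\le\Phi(x)\le x^2\min\{\ell,1+Bx\}$.

Let $\mathcal G$ be the event that (a) holds and that (b) holds for $\Phi(x)=x^2$ and $\ell=1$. Then $\mathbb P(\mathcal G)\ge1-\delta/2$.

### A.2 Overall Performance

We prove Theorem 4 on $\mathcal G$. Let $y=q_{\hat\mu}-q_{\Pi\mu}$, which vanishes outside $(0,S)$. Compare both quantile functions with $q_\mu$. Lemmas 6(b) and 7 give
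$$
\int(|y|-2B)_+^2\le2\|z\|_2^2+2\sum_i\mathbb E(|\xi_i-\theta_i|-B)_+^2\le C(Se^{-L/2}+t).
$$
Moreover $y^2\le\min\{4B|y|,16B^2\}+4(|y|-2B)_+^2$. Use the first entry of the minimum and Lemma 4(a) if $\tau\le S$, and the second entry otherwise. By (3),
$$
W_2^2(\hat\mu,\Pi\mu)\le C(Se^{-L/4}+t).
$$

Round the atoms of $\mu$ down to the grid and pad at zero, obtaining a feasible $\mu'$. Couple the Poisson variables additively and use $(\sqrt k-\sqrt{k'})^2\le|k-k'|$. This gives $W_2^2(\Pi\mu,\Pi\mu')\le S/n^2\le1$. For every feasible $\nu$, Lemma 7 gives $W_2^2(\Pi\nu,\Pi_n\nu)\le2n^2e^{-4n}\le1$. Optimality of $\hat\nu$ therefore implies
$$
W_2(\Pi\hat\nu,\Pi\mu)\le2W_2(\hat\mu,\Pi\mu)+3.
$$

Apply Lemma 2 with $\nu=\hat\nu$ and $D=C(Se^{-L/4}+t)$. By (3), $\ln(e+S/D)\ge cL$, and clearly $S+D\le C(S+t)$. Finally, average the functions $u,v$ over the intervals $(i-1,i)$. This contracts every $L^r$ norm and produces sequences with sum $\theta-\hat\theta$. Theorem 4 follows. ∎

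Now consider the upper bound in Theorem 1. If $S>n^2$ or $t>n/24$, the claimed rate is bounded below by a constant, and $\mathsf H^2\le2$ suffices. Otherwise $\mathbb P(N>n)\le e^{-n/12}\le\delta/10$ by Lemma 7. On $\mathcal G\cap\{N\le n\}$,
$$
\mathsf H^2(P^\downarrow,\hat P)\le\frac{4\|\hat\theta-\theta\|_2^2}{\|\theta\|_2^2}\le C\Big(\frac S{nL}+\frac tn\Big).
$$
The $\ell_1$ bound follows from $\|P^\downarrow-\hat P\|_1\le2\mathsf H(P^\downarrow,\hat P)$. ∎

### A.3 Performance in Relative Entropy

We prove the upper bound in Theorem 2. Put $\ell=\ln\ln(16S)$. Since $p_i\le1/i$, the harmonic estimator has loss at most $\ln(1+\ln S)\le\ell$. This settles the case $t>n/24$. Otherwise $n\ge56$, so $S\le n\ln(e+S)$ implies $S\le n^2$, and Theorem 4 applies.

Let $d_i=(\theta_i-\tilde\theta_i)_+$. The definition of $\tilde\theta$ gives $d_i\le\min\{|u_i|+|v_i|,\,2B+z_i\}$, and
$$
|\tilde\theta_i-\theta_i|\le\max\{|\hat\theta_i-\theta_i|,z_i\},\qquad d_i\le|u_i|+\min\{|v_i|,2B\}+z_i.\tag{4}
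$$
Since $\kappa_i\ge1/L$, we have $\theta_i/\sqrt{\kappa_i}\le1+Bd_i$. On $\{N\le n\}$, the inequality $\ln x\le x-1$, Lemma 8 and $\sum w_i\le2\mathcal E$ give
$$
\begin{gathered}
m\,\mathsf{KL}(P^\downarrow\|\hat Q)\le\sum_i\psi(\theta_i^2,\kappa_i)\le C\Big(\mathcal E+\|\tilde\theta-\theta\|_2^2+\sum_id_i^2\ln_+\frac{\theta_i^2}{\kappa_i}\Big),\\
\ln_+(\theta_i^2/\kappa_i)\le2Bd_i .
\end{gathered}\tag{5}
$$

On $\mathcal G$, (4) yields $\|\tilde\theta-\theta\|_2^2\le\mathcal E$ once $C_1$ is large. By Lemma 3, the logarithms in (5) are then also at most $C\ell$. Define
$$
\Phi(x)=\int_0^xs\min\{\ell,1+Bs\}\,ds .
$$
This function is convex and satisfies $\Phi(x)\le x^2\min\{\ell,1+Bx\}\le3\Phi(x)$ and $\Phi(3x)\le27\Phi(x)$. By (4), the last sum in (5) is at most a constant times
$$
\sum_i\Phi(d_i)\le C\Big(\|u\|_2^2+B\|u\|_3^3+L\|v\|_2^2+\sum_i\Phi(z_i)\Big).
$$
By Theorem 4 and (3), the first three terms total at most $C(S/L+t)$. By Lemma 4(b), the last is at most $C(S/L+\ell t)$ outside an event of probability $\delta/4$. The total failure probability is at most $\delta/2+\delta/4+\delta/10<\delta$. ∎

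### A.4 Attaining the Exact Constant

We prove the upper bound in Theorem 3. Fix $\eta\in(0,1)$ and set
$$
m=(1-\eta)n,\qquad\sigma^2=(1-\eta)L,\qquad\rho=\sigma^3\sqrt{n/S}.
$$
By (3), $t\le\tau\le4Se^{-L}=o(n)$. So $\mathcal G\cap\{N\le n\}$ eventually has probability at least $1-\delta$, and we work on this event.

Take $\varphi$ and $\Delta$ from Lemma 9, and put $\varphi_\sigma(y)=2\sigma\varphi(2\sigma y)$. For $x>0$, let $F_x=\varphi_\sigma*\mathbf 1\{|\cdot|>x\}$. Estimate $T_\mu$ by
$$
\hat T(x)=\sum_{i\le S}g_{F_x}(N_i)\quad(x\le\rho),\qquad\hat T(x)=T_{\hat\mu}(x)\quad(x>\rho),
$$
and output
$$
\hat p_i=\frac1m\int_0^\infty2x\min\{1,(\hat T(x)-i+1)_+\}\,dx,\qquad i\le S.
$$
With $T_\mu$ in place of $\hat T$, this formula returns $p_i$. The map $y\mapsto(\min\{1,(y-i+1)_+\})_i$ is 1-Lipschitz into $\ell_1$, so
$$
m\|\hat P-P^\downarrow\|_1\le\int_0^\infty2x|\hat T(x)-T_\mu(x)|\,dx.
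$$
We split this integral into three parts.

*Bias below $\rho$.* Here $\mathbb E\hat T(x)=\sum_iF_x(\theta_i)$. For almost every $x$,
$$
\mathbf 1\{\theta_i>x\}-F_x(\theta_i)=\Delta(2\sigma(\theta_i-x))-\Delta(2\sigma(\theta_i+x)).
$$
Since $\sum\theta_i\le\sqrt{nS}$, the bias contributes at most
$$
\sum_i\int_{\mathbb R}2|x|\,|\Delta(2\sigma(\theta_i-x))|\,dx\le\Big(\frac\pi2+\eta\Big)\frac{\sqrt{nS}}\sigma+\frac{C_\eta S}{\sigma^2}.
$$

*Fluctuation below $\rho$.* For measurable $s:[0,\rho]\to[-1,1]$, let $F=\int_0^\rho s(x)F_x\,dx$. This is the convolution of $\varphi_\sigma$ with a bounded, even, 1-Lipschitz function. Lemma 1 therefore applies with $A=\|\varphi\|_1$. Each $g_F(k)$ is a finite linear combination of derivatives of $F$ at zero, so
$$
\int_0^\rho s(\hat T-\mathbb E\hat T)=\sum_i\big(g_F(N_i)-F(\theta_i)\big)\le C_\eta\sigma e^{\sigma^2/2}W_1(\hat\mu,\Pi\mu).
$$
This holds for all $s$ simultaneously. The fluctuation thus contributes at most
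$$
C_\eta\rho\,\sigma e^{\sigma^2/2}\sqrt{S\tau}\le C_\eta\sigma^4e^{-\eta L/2}\sqrt{nS}.
$$

*Error above $\rho$.* The set $I=\{i:\xi_i^\downarrow\vee\theta_i>\rho\}$ has at most $2n/\rho^2=2S/\sigma^6$ elements. By Cauchy–Schwarz, this part contributes at most
$$
\sum_{i\in I}|(\xi_i^\downarrow)^2-\theta_i^2|\le2\sqrt n\big(B\sqrt{|I|}+\|z\|_2\big)\le C_\eta\sqrt{nS}\,(\sigma^{-2}+e^{-L/4}).
$$

Every term except the leading bias term is $o(\sqrt{nS}/\sigma)$. Divide by $m$, take the limit along the sequence, and let $\eta\downarrow0$. ∎

## Appendix B. Minimax Lower Bound

### B.1 Lower Bound on the Alphabet Term

**Theorem 5.** Suppose that, along a sequence, $\Lambda\to\infty$, $S/(n\Lambda)\to0$ and $t\le Se^{-\Lambda}\le\tau$. Then
$$
R_1\ge(\pi/2-o(1))\sqrt{S/(n\Lambda)}.
$$

We combine Assouad's method with independent, unnormalized Poisson intensities, as used by Wu and Yang (2016). The priors are concentrated on two interlaced lattices.

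**Lemma 5.** Fix $\eta\in(0,1/100)$. Let $\sigma$ be large in terms of $\eta$, and put $h=\pi/(2\sigma)$. For every $a\ge0$ there are laws $\pi_0,\pi_1$ on $[0,\infty)\cap[a-\sigma^2,a+\sigma^2]$ such that, for $b=0,1$:

1. $\mathsf H^2(\Pi\pi_0,\Pi\pi_1)\le e^{-(1-8\eta)\sigma^2}$;
2. $\int(x-a)^2\pi_b(dx)\le C_\eta\sigma^{-2}$;
3. $\pi_b\big(h(2\mathbb Z+b)\big)\ge1-2e^{-\eta\sigma^2}$.

*Proof of Theorem 5.* **The prior.** Fix $\eta$, and put
$$
\sigma^2=\frac{1+2\eta}{1-8\eta}\Lambda,\qquad a=\sqrt{(1+2\eta)n/S},\qquad Y=Se^{-(1+\eta)\Lambda}.
$$
Then $a\sigma\to\infty$ and $t=o(n)$. Let $M=1$ if $Y\le t$, and $M=\lceil Y\rceil$ otherwise. In the second case $\sqrt{n/S}\ge Y(e^{\eta\Lambda}-1)$, so $M\sigma^2=o(a)$. In both cases, eventually $s=\lfloor S/M\rfloor\ge e^\Lambda$. Also the centers $a_j=a+3(j-1)\sigma^2$, $j\le M$, equal $(1+o(1))a$ uniformly.

Form $M$ blocks of $s$ symbols, and draw independent fair bits $b_1,\dots,b_M$. In block $j$, draw the $\theta_i$ independently from the law $\pi_{b_j}$ with center $a_j$. Give the remaining symbols $\theta_i=0$. Put $\lambda_i=\theta_i^2$, observe independent $N_i\sim\mathsf{Poi}(\lambda_i)$, and let $N=\sum N_i$.

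**An accurate estimator recovers the bits.** Let $f(y)$ be the distance from $y\ge0$ to the set $\{(2lh)^2:l\in\mathbb Z\}$. Let $I_j$ be the smallest interval with endpoints in this set that contains $\{x^2:x\ge0,\ |x-a_j|\le\sigma^2\}$. These intervals are disjoint, so the functions $f_j=f\mathbf 1_{I_j}$ satisfy
$$
f_j(0)=0,\qquad\sum_j|f_j(y)-f_j(y')|\le|y-y'|.\tag{6}
$$

Always $\theta_i\le2\sigma^3a$ and $f(\lambda_i)\le h(2\theta_i+h)\le C\sigma^3ha$. Moreover, $f(x^2)$ vanishes at even multiples of $h$ and equals $2hx-h^2$ at positive odd multiples. By Lemma 5, uniformly over symbols $i$ in blocks $j$,
$$
\mathbb E[f(\lambda_i)\mid b_j]=(b_j+o(1))2ha,\qquad\mathbb E[\lambda_i\mid b_j]=(1+o(1))a^2.
$$
Put $F_j=\sum_if_j(\lambda_i)$ and $\gamma=2has$, so that $M\gamma=(1+o(1))\pi aS/\sigma$. Given the bits, apply McDiarmid's inequality, Hoeffding's inequality and Lemma 7, each with failure probability $\delta/4$. They give, respectively,
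$$
\sum_j|F_j-b_j\gamma|\le o(M\gamma)+C\sigma^3ha\big(M\sqrt s+\sqrt{St}\big)=o(M\gamma),
$$
$$
\big|\|\lambda\|_1-Sa^2\big|\le o(n)+C\sigma^6a^2\sqrt{St}=o(n),
$$
$$
\big|N-\|\lambda\|_1\big|\le C\sqrt{nt}=o(M\gamma).
$$
Here we used $1/s\le e^{-\Lambda}$ and $t/S\le e^{-\Lambda}$. On these events, $n\le N\le(1+3\eta)n$.

Suppose an estimator has error at most $r$ with probability at least $1-\delta$ under every $P$. When $N\ge n$, order the observations at random and give it the first $n$. Given $\lambda$ and $N$, these are independent draws from $\lambda/\|\lambda\|_1$. Set $\hat F_j=\sum_if_j(N\hat p_i)$, and set $\hat F_j=0$ if $N<n$. By (6), with probability at least $1-7\delta/4$,
$$
\sum_j|\hat F_j-b_j\gamma|\le(1+3\eta)nr+o(M\gamma).\tag{7}
$$

**The bits cannot be recovered.** Let $\alpha_j$ be the mass of the pointwise minimum of the two laws of the counts in block $j$. Let $\mathsf H_j$ be the Hellinger distance for a single count in that block. Lemma 5 gives $s\mathsf H_j^2\le(Y/M)e^{-\eta\Lambda}$. Le Cam's inequalities (Tsybakov, 2009, Section 2.4) give
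$$
\alpha_j\ge\tfrac12(1-\mathsf H_j^2/2)^{2s},\qquad\alpha_j\ge1-\sqrt{s\mathsf H_j^2}.
$$
If $Y\le t$, the first shows $\alpha_1\ge\frac12\delta^{o(1)}$. Otherwise the second shows $\alpha_j=1-o(1)$ uniformly.

The joint law of the bits and counts can be generated as follows. Independently of the bits and of each other, put each $j$ in a set $J$ with probability $\alpha_j$. Draw the blocks in $J$ from the normalized common part of their two laws. Draw the other blocks from the normalized residual corresponding to $b_j$. Since $\delta\le1/10$, in both cases $\mathbb P(|J|\ge(1-\eta)M)\ge4\delta$ eventually.

Given $J$, the counts and the estimator's randomness, the bits in $J$ are still uniform. A choice of these bits and its complement have losses $\sum_{j\in J}|\hat F_j-b_j\gamma|$ that add to at least $|J|\gamma$. So with probability at least $2\delta$, the left side of (7) is at least $(1-\eta)M\gamma/2$. Since $2\delta>7\delta/4$,
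$$
(1+3\eta)nr\ge(1-\eta-o(1))\frac{\pi aS}{2\sigma}.
$$
Letting $\eta\downarrow0$ finishes the proof. ∎

Taking $\Lambda=\ln(S/\tau)$ completes the proof of Theorem 3.

### B.2 Lower Bound on the Confidence Term

Compare $(\frac34,\frac14)$ with $(\frac34+\epsilon,\frac14-\epsilon)$, where $\epsilon=\frac18(1\wedge\sqrt{t/n})$. The $n$-sample relative entropy of the second with respect to the first is at most $16n\epsilon^2/3\le t/12$. By the Bretagnolle–Huber inequality, every test has an error probability of at least $\frac14e^{-t/12}>\delta$. Hence
$$
R_1\ge c\big(1\wedge\sqrt{t/n}\big).\tag{8}
$$

For relative entropy we adapt Mourtada's construction, in which only one symbol is observed. The hidden parameter is now the number of unseen symbols, rather than a label. Let $t\le n$, $\epsilon=t/(4n)$ and $J=\lfloor\log_2(S-1)\rfloor$. For $1\le j\le J$, let $P_j$ have one entry $1-\epsilon$, followed by $2^j$ entries $2^{-j}\epsilon$. The sets of ranks $A_j=\{2^{j-1}+2,\dots,2^j+1\}$ are disjoint, and $P_j(A_j)=\epsilon/2$.

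Let $Q$ be the output on the sample $(1,\dots,1)$. The log-sum inequality gives $\mathsf{KL}(P_j\|Q)\ge\psi(P_j(A),Q(A))$ for every set $A$. There are two cases.

- If $1-q_1\ge\epsilon\sqrt J$, then every $j$ has loss at least $\epsilon(\sqrt J-1-\ln\sqrt J)$.
- Otherwise at least half of the $j$ have $Q(A_j)\le2\epsilon/\sqrt J$, and hence loss at least $\frac\epsilon2(\ln(\sqrt J/4)-1)$.

For $S$ above an absolute constant, both bounds exceed $c\epsilon\ln J$. Average over $j$ and the estimator's randomness. Under some $P_j$, this loss occurs with probability at least $\frac12(1-\epsilon)^n\ge\frac12e^{-t/2}>\delta$. For bounded $S$, use (8) and $R_{\mathsf{KL}}\ge R_1^2/4$. In all cases,
$$
R_{\mathsf{KL}}\ge ct\ln\ln(16S)/n.\tag{9}
$$

### B.3 Combining the Bounds

There are absolute constants $\Lambda_0\ge1$ and $c_0>0$ such that $R_1\ge\sqrt{S/(n\Lambda)}$ whenever
$$
\Lambda\ge\Lambda_0,\qquad S/(n\Lambda)\le c_0,\qquad t\le Se^{-\Lambda}\le\tau.
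$$
Otherwise a sequence of counterexamples would contradict Theorem 5.

If $S\le e^{\Lambda_0}t$, then (8) gives the lower bound on $R_1$ in Theorem 1. Otherwise let $\Lambda_n=\max\{\Lambda_0,\ln(S/\tau)\}$. It satisfies the first and third conditions, is at most $\Lambda_0L$, and is nonincreasing in $n$. If $S/(n\Lambda_n)\le c_0$, we are done.

If not, take the least $n'>n$ with $S/(n'\Lambda_{n'})\le c_0$. Minimality and monotonicity give $S/(n'\Lambda_{n'})\ge c_0/2$. Since more samples cannot hurt, $R_1\ge\sqrt{c_0/2}$.

Finally, $R_{\mathsf{KL}}\ge R_{\mathsf H}^2\ge R_1^2/4$. Together with (9), this completes the proofs of Theorems 1 and 2. ∎

## Appendix C. Auxiliary Lemmas

The first lemma is standard for probability measures (Villani, 2003, Chapters 1–2). Our form follows by adding mass at zero and rescaling.

**Lemma 6.** Let $\nu,\nu'$ be finite measures on $[0,\infty)$ with finite first moments.

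(a) $W_1(\nu,\nu')=\int|T_\nu-T_{\nu'}|=\sup_f\int f\,d(\nu-\nu')$, where the supremum is over 1-Lipschitz $f$ with $f(0)=0$.

(b) If $\Phi\ge0$ is convex on $\mathbb R$ with $\Phi(0)=0$, and $\gamma$ has marginals $\nu,\nu'$, then $\int\Phi(q_\nu-q_{\nu'})\le\int\Phi(x-y)\,d\gamma$.

**Lemma 7.** Let $\xi=\sqrt{\mathsf{Poi}(x^2)}$ with $x\ge0$. Then $\mathbb P(\pm(\xi-x)\ge s)\le e^{-s^2}$ for $s\ge0$, and
$$
\mathbb E|\xi-x|^4\le C(1\wedge x^2),\qquad\mathbb E|\xi^3-x^3|\le Cx^2.
$$

*Proof.* The Chernoff exponent at count $y$ is $\psi(y,x^2)$, so the tail bounds follow from Lemma 8. They imply both moment bounds for $x\ge1$. For $x\le1$, use $|\xi-x|^4\le(\xi^2-x^2)^2$ and $\xi^3\le\xi^4$. ∎

**Lemma 8.** $(\sqrt x-\sqrt y)^2\le\psi(x,y)\le9(\sqrt x-\sqrt y)^2\big(1+\ln_+(x/y)\big)$.

*Proof.* For the lower bound, use $\ln\sqrt{y/x}\le\sqrt{y/x}-1$. For the upper bound, use $\psi\le(x-y)^2/y$ if $x\le4y$, and $\psi\le x\ln(x/y)$ otherwise. ∎

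**Lemma 9.** For each $\eta>0$ there is a real, even Schwartz function $\varphi$, with integral one and Fourier support in $[-1,1]$, such that $\Delta(x)=\mathbf 1\{x>0\}-\int_{-\infty}^x\varphi$ has $\|\Delta\|_1\le\pi/2+\eta$. The function $\Delta$ is odd away from zero and rapidly decreasing.

*Proof.* By the classical theorem of Favard, Akhiezer and Krein (see Vaaler, 1985), there is a real entire function $K_0$ of exponential type 1 with $\|\mathbf 1_{(0,\infty)}-K_0\|_1=\pi/2$. Choose a real Schwartz function $\varphi_1$ with integral one, Fourier support in $[-1,1]$ and $\varphi_1(0)\ne0$.

The function $f(x)=K_0(x)-\int_{-\infty}^x\varphi_1$ is integrable and of type at most 1. Its Fourier support therefore lies in $[-1,1]$, and all its derivatives are bounded. The functions $f_\epsilon(x)=f((1-\epsilon)x)\varphi_1(\epsilon x)/\varphi_1(0)$ are Schwartz, have Fourier support in $[-1,1]$, and tend to $f$ in $L^1$.

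For small $\epsilon$, take $\varphi$ to be the even part of $\varphi_1+f_\epsilon'$. Reflecting a kernel replaces $\Delta(x)$ by $-\Delta(-x)$, so taking the even part does not increase $\|\Delta\|_1$. ∎

## Appendix D. Proof of Main Lemmas

### D.1 Proof of Corollaries 1–3

*Corollary 1.* Let $L_0$ be the value of $L$ at $\delta=1/10$. Then $L_0\asymp\ln(e+S^3/n)$, and the lower bounds follow from Markov's inequality. At any other level, $L_0\le L+\ln t\le tL$. Also $L_0\le S$. Theorem 1 thus gives $\mathsf H^2\le CtS/(nL_0)$ with probability $1-e^{-t}$, for one estimator and all $t\ge\ln10$. Integrating proves the $\mathsf H^2$ and $\ell_1$ claims.

For $\mathsf{KL}$, use the estimator of Section 3 at $\delta=1/10$. Its harmonic fallback contributes at most $C\ln\ln(16S)/n\le C\Gamma$ to the risk. Outside the fallback, (4) and (5), with $B^2=L_0$, give
$$
m\,\mathsf{KL}\le C\big(\mathcal E+\|u\|_2^2+B\|u\|_3^3+L_0\|v\|_2^2+\|z\|_2^2+B\|z\|_3^3\big).
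$$
Integrating Theorem 4 as above gives $\mathbb E\|u\|_r^r\le CSL_0^{-r/2}$ and $\mathbb E\|v\|_2^2\le CSe^{-L_0/4}$. Lemmas 6(b) and 7 give $\mathbb E\|z\|_r^r\le CSe^{-L_0}$ for $r=2,3$. Every term thus has expectation at most $CS/L_0$.

*Corollary 2.* Let $L'=\ln(e+S/(t+1/\varepsilon))$, and write $n=A(S/L'+t)/\varepsilon^2$. If $t\ge S$, then $L,L'\in[1,2]$. Otherwise $\sqrt{A/L'}\le\varepsilon\sqrt{n/S}\le\sqrt{2A}$, so
$$
|L-L'|\le\tfrac12\big(|\ln A|+\ln(2L')\big)\le\tfrac12\big(|\ln A|+L'\big).
$$
In both cases, $S/(nL)+t/n$ is within a factor $2+|\ln A|$ of $\varepsilon^2/A$. Apply Theorem 1 with $A$ large and with $A$ small.

*Corollary 3.* For $0<\beta<(3\alpha-1)/2$ and $t=n^{\alpha-\beta}$, we have $L\sim\beta\ln n$. Apply Theorem 3 with $\beta$ just above and just below $\pi^2/(4A^2)$. ∎

### D.2 Proof of Lemma 1

The two identities follow from the definition. Assume $A=1$, and let $f(\lambda)=F(\sqrt\lambda)$, which is entire because $F$ is even. Differentiation gives
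$$
e^\lambda f'(\lambda)=\sum_k\big(g_F(k+1)-g_F(k)\big)\frac{\lambda^k}{k!}.
$$
An entire function of type at most $2\sigma$ that is bounded by 1 on $\mathbb R$ is bounded by $e^{2\sigma|\operatorname{Im}z|}$ everywhere (Boas, 1954, Theorem 6.2.4). This applies to $F'$.

Put $r=k+1$, $\lambda=re^{i\phi}$ and $y=\sqrt r\,|\sin(\phi/2)|$. Then $|e^\lambda|=e^{r-2y^2}$ and $|f'(\lambda)|\le e^{2\sigma y}/(2\sqrt r)$. Cauchy's formula and the bound $k!\,e^r/r^k\le e\sqrt r$ give
$$
|g_F(k+1)-g_F(k)|\le Ce^{\sigma^2/2}\int_{-\pi}^\pi e^{-2(y-\sigma/2)^2}d\phi\le\frac{C\sigma e^{\sigma^2/2}}{\sqrt{k+1}}.
$$
The last step uses $y\ge\sqrt r|\phi|/\pi$. Summing over $k$ proves the lemma. ∎

### D.3 Proof of Lemma 2

Put $\bar S=S+D$, $\epsilon=D/\bar S$ and $\sigma^2=1+\frac14\ln(1/\epsilon)$. It suffices to prove $\|u\|_r^r\le C\bar S\sigma^{-r}$.

On $(S,\infty)$ we have $|v|=q_{\Pi\nu}\in\{0\}\cup[1,\infty)$, so $|v|\le v^2$ there. Hence $\|v\|_1\le\sqrt{SD}+D\le2\bar S\sqrt\epsilon$. For any $F$ as in Lemma 1 with $F(0)=0$ and $A\le C\sigma$, Lemmas 1 and 6(a) give
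$$
\Big|\int F\,d(\mu-\nu)\Big|\le C\sigma^2e^{\sigma^2/2}\|v\|_1\le C\bar S\epsilon^{1/4}.\tag{10}
$$

*The smoothing kernel.* Let $\chi(x)=1-\operatorname{sinc}^4(\sigma x/4)$. This function is even and has type $\sigma$. On $\mathbb R$ it satisfies
$$
\chi(x)\asymp1\wedge(\sigma x)^2,\qquad1-\chi(x)+\sigma^{-1}|\chi'(x)|\le C(1+\sigma|x|)^{-4}.
$$
Since $\int\chi\,d\mu\le S$, inequality (10) with $F=\chi$ gives
$$
\int\chi\,d(\mu+\nu)\le C\bar S.\tag{11}
$$
Let $U$ have density proportional to $\operatorname{sinc}^6(\sigma x/6)$, so that $\mathbb EU^4\le C\sigma^{-4}$. Let $K$ be the kernel that moves $x$ to $|x+U|$ with probability $\chi(x)$, and to $0$ otherwise. For $2\le r\le4$, the $r$th moment of its displacement is at most
$$
\chi(x)\mathbb E|U|^r+(1-\chi(x))x^r\le C\sigma^{-r}\chi(x).
$$
By Lemma 6(b) and (11), the function $u_1=(q_\mu-q_{K\mu})-(q_\nu-q_{K\nu})$ therefore satisfies
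$$
\|u_1\|_r^r\le C\bar S\sigma^{-r},\qquad2\le r\le4.
$$
It remains to bound $u_2=u-u_1=q_{K\mu}-q_{K\nu}-v$.

*The $L^1$ bound.* Let $f$ be 1-Lipschitz with $f(0)=0$. Then $Kf=\chi f_0$, where $f_0(x)=\mathbb Ef(|x+U|)$. The function $f_0$ is even and 1-Lipschitz, and $|f_0(x)|\le|x|+C/\sigma$. It is entire of type at most $\sigma$, since the density of $U$ extends to an entire function bounded by a multiple of $e^{\sigma|\operatorname{Im}z|}(1+|\operatorname{Re}z|)^{-6}$.

Thus $Kf$ is even, has type at most $2\sigma$, is $C$-Lipschitz and vanishes at zero. By (10) and Lemma 6(a), $W_1(K\mu,K\nu)\le C\bar S\epsilon^{1/4}$. Hence $\|u_2\|_1\le C\bar S\epsilon^{1/4}$.

*The $L^4$ bound.* Write $u=(q_\mu-q_{\Pi\mu})-(q_\nu-q_{\Pi\nu})$. Lemmas 6(b) and 7, together with (11), give
$$
\|u\|_4^4\le C\int(1\wedge x^2)\,d(\mu+\nu)\le C\bar S.
$$
So $\|u_2\|_4^4\le C\bar S$ as well. For $r=2,3$, Hölder's inequality now gives
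$$
\|u_2\|_r^r\le\|u_2\|_1^{(4-r)/3}\big(\|u_2\|_4^4\big)^{(r-1)/3}\le C\bar S\epsilon^{1/12}\le C\bar S\sigma^{-3}.\qquad∎
$$

### D.4 Proof of Lemma 3

There are at most $G$ values of $j$, and each harmonic sum is at most $G$. So $\sum w_i\le2\mathcal E$.

For the second claim we may assume $\theta_i^2>8\max\{\tilde\theta_i^2,\mathcal E/S\}$. Then $\theta_i-\tilde\theta_i\ge\theta_i/2$, so $\theta_i^2\le4\mathcal E$. Choose $j\ge0$ with $\theta_i^2/8<2^{-j}\mathcal E\le\theta_i^2/4$. Then $2^j<S$, and $s_j<i$ because $\tilde\theta$ is nonincreasing.

For $s_j<k\le i$ we have $\tilde\theta_k\le\theta_i/2$ and $\theta_k\ge\theta_i$. Hence $(i-s_j)\theta_i^2/4\le\mathcal E$, which gives $w_i\ge\theta_i^2/(4G^2)$. ∎

### D.5 Proof of Lemma 4

(a) We integrate the pointwise standard deviation, as in Bobkov and Ledoux (2019). Let
$$
V(x)=\operatorname{Var}T_{\hat\mu}(x)=\sum_i\mathbb P(\xi_i'\le x<\xi_i),
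$$
where $\xi_i'$ is an independent copy of $\xi_i$. By Lemma 7,
$$
\int_0^\infty V\le\sum_i\mathbb E|\xi_i-\theta_i|\le CS,\qquad\int_0^\infty x^2V\le\sum_i\mathbb E|\xi_i^3-\theta_i^3|\le Cn.
$$
Lemma 6(a) and Cauchy–Schwarz with the weight $n/S+x^2$ give
$$
\mathbb EW_1(\hat\mu,\Pi\mu)\le\int\sqrt V\le C(nS)^{1/4}\le C\sqrt{S\tau}.
$$
For the deviation we use the martingale argument of Kontorovich (2014). The distance $W_1(\hat\mu,\Pi\mu)$ is 1-Lipschitz in each $\xi_i$. By Jensen's inequality and symmetrization, its $i$th Doob increment has conditional moment generating function at most $\mathbb E\cosh(s(\xi_i-\xi_i'))\le e^{Cs^2}$. So it exceeds its mean by more than $C\sqrt{St}$ with probability at most $\delta/4$.

(b) By Lemma 6(b), we may replace $z_i$ by the independent variables $z_i'=(|\xi_i-\theta_i|-B)_+$. They satisfy $\mathbb P(z_i'>s)\le2e^{-L}e^{-s^2}$. Therefore
$$
\mathbb Ee^{\Phi(z_i')/(2\ell)}\le1+\frac1{2\ell}\mathbb E\big[\Phi(z_i')e^{(z_i')^2/2}\big]\le1+\frac{CBe^{-L}}\ell.
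$$
Multiply over $i$, apply Markov's inequality, and use $Be^{-L}\le e^{-L/2}$. ∎

### D.6 Proof of Lemma 5

Define the entire functions
$$
\omega(z)=\operatorname{sinc}^4(\eta\sigma(z-a))\,e^{-\eta(z-a)^2},\qquad\phi_k(z)=e^{-z^2}z^{2k}/k!.
$$
Let $Z_b=\sum_{l\in2\mathbb Z+b}\omega(lh)$. Let $\pi_b^\circ$ be the law of $|l|h$ when $l\in2\mathbb Z+b$ has probability $\omega(lh)/Z_b$. Each of the two lattices has a point within $h$ of $a$, so $Z_b\ge1/2$. Since $\sigma h=\pi/2$, the decay of $\operatorname{sinc}^4$ gives $\int(x-a)^2\pi_b^\circ(dx)\le C_\eta\sigma^{-2}$.

Let $\pi_*$ be the law of $\sqrt{X^2+\sigma^2/4}$, where $X\sim\mathcal N(a,1/(2\eta))$. Write $Q_b^\circ(k)=\int\phi_k\,d\pi_b^\circ$ and $Q_*(k)=\int\phi_k\,d\pi_*$.

Integrate $\omega(z)\phi_k(z)/\sin(2\sigma z)$ around the strip $|\operatorname{Im}z|\le\sigma/2$, closing the contour midway between poles. The vertical contributions vanish by Gaussian decay. The residue at $lh$ is $(-1)^l\omega(lh)\phi_k(lh)/(2\sigma)$. At $z=x\pm i\sigma/2$,
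$$
|\sin2\sigma z|\ge\sinh(\sigma^2),\quad|\omega(z)|\le e^{9\eta\sigma^2/4}e^{-\eta(x-a)^2},\quad|\phi_k(z)|=e^{\sigma^2/2}\phi_k\big(\sqrt{x^2+\sigma^2/4}\big).
$$
For large $\sigma$, it follows that
$$
|Z_0Q_0^\circ(k)-Z_1Q_1^\circ(k)|\le\zeta Q_*(k),\qquad\zeta=e^{-(1/2-3\eta)\sigma^2}.
$$
Summing over $k$ gives $|Z_0-Z_1|\le\zeta$. Hence $|Q_0^\circ-Q_1^\circ|\le2\zeta(Q_*+Q_1^\circ)$ pointwise.

Put $\epsilon=e^{-\eta\sigma^2}$ and $\pi_b'=(1-\epsilon)\pi_b^\circ+\epsilon\pi_*$. The Poisson mixture of $\pi_1'$ dominates $\epsilon(Q_*+Q_1^\circ)$. Bounding $\mathsf H^2$ by the chi-square divergence gives
$$
\mathsf H^2(\Pi\pi_0',\Pi\pi_1')\le8\zeta^2/\epsilon=8e^{-(1-7\eta)\sigma^2}.
$$
The added component contributes at most $C_\eta\epsilon\sigma^2$ to the second moment about $a$.

Finally, let $\pi_b$ be $\pi_b'$ conditioned on $|x-a|\le\sigma^2$. The discarded mass is at most $C_\eta e^{-\eta\sigma^4/4}$. Since $\mathsf H^2$ is at most twice the total variation distance, all three properties hold for large $\sigma$, uniformly in $a$. ∎
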